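\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wto}{\rightharpoonup}

\title{Maximal Monotone Differential Inclusions with Volterra and One-Sided Lipschitz Perturbations under Condensing Nonlocal Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the existence of solutions for maximal monotone differential inclusions in a separable Hilbert space, with a one-sided Lipschitz set-valued perturbation, a Volterra term and a nonlocal condition $x(0)=h(x)$. A recent theorem of Jourani and Torres-Valdebenito requires $h$ to be Lipschitz with a small constant. We only require $h$ to be continuous, condensing for an explicit weighted norm, and of suitable growth. The Volterra kernel need not be Lipschitz, and a second perturbation of compactness type may be added. No compactness is assumed on the evolution or on the one-sided Lipschitz term. The thresholds imposed on $h$ are optimal. The proof rests on a selection theorem: a bounded one-sided Lipschitz mapping with closed convex values has a selection that satisfies the one-sided estimate, with the same constant, asymptotically along every weakly convergent sequence.

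\medskip
\textbf{Keywords:} Differential inclusion, Maximal monotone operator, One-sided Lipschitz, Volterra kernel, Nonlocal condition, Measure of noncompactness, Selection theorem.

\textbf{Mathematics Subject Classification:} 34G25, 47J35, 47H08, 34B10, 54C65
\end{abstract}

\section{Introduction}

Evolution inclusions $\dot x\in -Ax+f$ with a maximal monotone operator $A$ on a Hilbert space $\Hh$ include gradient flows, transport equations and dynamics under convex constraints. Their basic theory is contained in the monograph of Br\'ezis \cite{Brezis}. Time-dependent operators, such as the normal cones to a moving convex set, were treated by Kunze and Monteiro Marques \cite{KMM}. Adding uncertain forces, memory, and an initial state that depends on the whole trajectory leads to the problem
\begin{equation}\label{eq:JT}
\begin{cases}
\dot x(t)\in -A(t)x(t)+F(t,x(t))+\displaystyle\int_0^t g(t,s,x(s))\,ds,\qquad t\in[0,T],\\
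x(0)=h(x(\cdot)).
\end{cases}
\end{equation}

Two methods dominate the study of such nonlocal problems. The topological method allows a non-Lipschitz mapping $h$, but needs compactness in the dynamics. This may come from a compact semigroup, as in \cite{PV}, or from an equicontinuous semigroup together with a bound on $F$ in terms of a measure of noncompactness, as in \cite{BMM}. For semilinear problems the weak topology can be used instead \cite{BV}. Compactness conditions also underlie the recent results on the Cauchy problem for Volterra sweeping processes in \cite{JNV1,JNV2}, although $F$ is one-sided Lipschitz (OSL) in \cite{JNV2}.

The metric method, which goes back to Byszewski \cite{Bys}, needs no compactness and relies instead on a contraction-type estimate involving $h$. It was applied to Lipschitz set-valued perturbations in \cite{ZHL}, and under one-sided conditions in \cite{BCDJL,BCDL}. The closest result to ours is due to Jourani and Torres-Valdebenito \cite[Theorems 4 and 5]{JT}. They solve \eqref{eq:JT} when $F$ has linear growth and is OSL with modulus $L_F\ge0$, the kernel $g$ is Lipschitz with a square integrable modulus $L_g$, and $h$ is $L_h$-Lipschitz with
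\begin{equation}\label{eq:JTcond}
L_h\exp\left[2\int_0^T\Big(L_F(t)+\int_0^tL_g(t,s)\,ds\Big)dt\right]<1 .
\end{equation}
Their fixed-point argument uses this inequality without the factor $2$.

The aim of this paper is to show that the topological method works for OSL perturbations without any compactness in the dynamics. The obstacle is that the solution sets are in general neither convex nor compact; compactness already fails when $F$ is constantly equal to the unit ball. We overcome it by proving that an OSL mapping has a selection which does not increase noncompactness faster than the rate $L_F$ (Theorem \ref{th:selection}). Our main result, Theorem \ref{th:main}, improves the theorem of \cite{JT} as follows.
\begin{itemize}
\item The mapping $h$ need not be Lipschitz. It is enough that it be continuous, condensing and of suitable growth. For example, every completely continuous $h$ of sublinear growth is admissible, whatever the size of $T$, $L_F$ and $L_g$.
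\item The kernel $g$ need only be continuous in the state, of linear growth, and Lipschitz for the measure of noncompactness. A second set-valued term of compactness type, which need not be OSL, may be added to $F$.
\item In the Lipschitz case, \eqref{eq:JTcond} is replaced by $L_h\max r<1$, where
\[
\dot r(t)=L_F(t)r(t)+\int_0^tL_g(t,s)r(s)\,ds,\qquad r(0)=1 .
\]
This threshold is optimal for every choice of $L_F$ and $L_g$. The modulus $L_F$ may change sign, $L_g$ need only be integrable, and $F$ need not have linear growth.
\end{itemize}
To our knowledge, the first point is new even when $A$ is autonomous and $g=0$. The second is related to the theorems of Volkmann \cite{Volk} and Schmidt \cite{Schmidt} on single-valued Cauchy problems whose right-hand side is the sum of a dissipative term and a term of compactness type. Among classical devices, we use the locally Lipschitz approximations of Lasota and Yorke \cite{LY}, the radial truncation of Schaefer \cite{Schaefer}, and Sadovskii's notion of a condensing mapping \cite{AKPRS}.

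\paragraph{Organization of the paper:} Section 2 fixes the notation and proves a comparison lemma. Section 3 lists the assumptions and states the selection theorem. The existence theorem is stated and proved in Section 4. Section 5 shows that its thresholds are optimal and gives applications, and Section 6 concludes. The selection theorem is proved in the Appendix.

\section{Preliminaries}

Throughout, $\Hh$ is a real separable Hilbert space, $\B(x;R)$ is a closed ball, and $\B:=\B(0;1)$. We write
\[
I:=[0,T],\qquad \Delta:=\{(t,s):0\le s\le t\le T\},\qquad \mathcal C:=C(I;\Hh),
\]
and $\mathcal T$ is the Lebesgue $\sigma$-field of $I$. For $E\subset\Hh$, put $\sigma_E(p):=\sup_{v\in E}\langle p,v\rangle$ and $\|E\|_{\max}:=\sup_{v\in E}\|v\|$. If $E$ is nonempty, closed and convex, $P_E$ is the metric projection onto $E$.

\paragraph{Measures of Noncompactness:} For a bounded set $E\subset\Hh$, let $\chi(E)$ be the infimum of the $\varepsilon>0$ such that finitely many balls of radius $\varepsilon$ cover $E$. For a continuous function $r\colon I\to(0,\infty)$, we equip $\mathcal C$ with the equivalent norm
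\[
\|x\|_r:=\max_{t\in I}\frac{\|x(t)\|}{r(t)},
\]
and define $\chi_r$ on bounded subsets of $\mathcal C$ in the same way. A mapping is \emph{completely continuous} if it is continuous and maps bounded sets to relatively compact sets.

Suppose that $x_n\wto x$ in $\Hh$ and $\|x_n-x\|\to\rho$. Expanding the square gives the familiar identity
\begin{equation}\label{eq:opial}
\lim_n\|x_n-z\|^2=\rho^2+\|x-z\|^2\qquad\forall z\in\Hh .
\end{equation}
Moreover, for every bounded sequence $(q_n)$,
\begin{equation}\label{eq:chi}
\chi(\{x_n\})=\rho,\qquad \limsup_n\,\langle x_n-x,q_n\rangle\le\rho\,\chi(\{q_n\}).
\end{equation}
Indeed, $\chi(\{x_n\})\le\rho$ is clear, and by \eqref{eq:opial} a ball containing infinitely many terms of $(x_n)$ has radius at least $\rho$. The inequality follows because $\langle x_n-x,z\rangle\to0$ for each center $z$ of a finite cover of $\{q_n\}$.

\paragraph{One-Sided Lipschitz Mappings:} The first notion below is the usual one \cite{DF,JT}. The second is, up to sign and a multiple of the identity, the property called quasimonotonicity in the degree theory of operators of monotone type \cite{BM}.

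\begin{definition}
Let $L\in\R$ and $K\subset\Hh$. A mapping $\Phi\colon K\rightrightarrows\Hh$ with nonempty bounded values is \emph{OSL with constant $L$} if
\[
\sigma_{\Phi(x)}(x-y)-\sigma_{\Phi(y)}(x-y)\le L\|x-y\|^2\qquad\forall x,y\in K .
\]
A set $\Gamma\subset\Hh\times\Hh$ is \emph{essentially OSL with constant $L$} if
\[
\limsup_n\big(\langle x_n-x,v_n\rangle-L\|x_n-x\|^2\big)\le0
\quad\text{whenever }(x_n,v_n)\in\Gamma\text{ and }x_n\wto x .
\]
A mapping is essentially OSL if its graph is.
\end{definition}

By \eqref{eq:chi}, a mapping is essentially OSL with constant $L\ge0$ if it is bounded on bounded sets and $\chi(\Phi(E))\le L\chi(E)$ for all bounded $E$. In infinite dimensions, the mapping $\Phi\equiv\B$ is OSL with constant $0$ but is not essentially OSL with any constant.

\paragraph{Selections and Partitions of Unity:} We use two classical facts. First, if $Z$ is a Polish space and $\Sigma\in\mathcal T\otimes\mathcal B(Z)$ has nonempty sections for a.e.\ $t$, there is a measurable $z\colon I\to Z$ with $(t,z(t))\in\Sigma$ a.e. This is the theorem of von Neumann and Aumann \cite[Theorem III.22]{CV}. Second, every open cover of a metric space has a subordinate partition of unity that is locally finite and locally Lipschitz \cite[Chapter 0]{AC}.

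\paragraph{A Comparison Principle:} The next lemma replaces the Gr\"onwall-type estimates of \cite{JT}. It will be applied to a function that is not known to be continuous.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $\ell\in L^1(I;\R)$, $k\in L^1(\Delta;\R_+)$, $b\in L^1(I;\R_+)$ and $u_0\ge0$. The problem
\begin{equation}\label{eq:linear}
\dot u(t)=\ell(t)u(t)+\int_0^tk(t,s)u(s)\,ds+b(t),\qquad u(0)=u_0,
\end{equation}
has a unique absolutely continuous solution, and $u(t)\ge u_0\exp\int_0^t\ell$. Suppose that $\rho\colon I\to\R_+$ is bounded and measurable, that $\rho(0)=u_0$, and that
\[
\rho(t)^2\le\rho(a)^2+2\int_a^t\rho(\tau)\Big(\ell(\tau)\rho(\tau)+\int_0^\tau k(\tau,s)\rho(s)\,ds+b(\tau)\Big)d\tau
\]
for all $0\le a\le t\le T$. Then $\rho\le u$ on $I$.
\end{lemma}

\begin{proof}
Put $E(t):=\exp(-\int_0^t\ell)$, $p(t):=E(t)^{-1}(u_0+\int_0^tEb)$ and
\[
(Vu)(t):=E(t)^{-1}\int_0^tE(\tau)\int_0^\tau k(\tau,s)u(s)\,ds\,d\tau .
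\]
The operator $V$ is positive on the bounded measurable functions, and $\|V^j\|\le(e^{\|\ell\|_1}\|k\|_1)^j/j!$. Problem \eqref{eq:linear} is equivalent to $u=Vu+p$, whose only solution is $u=\sum_{j\ge0}V^jp\ge p$.

Let $q(\tau):=\int_0^\tau k(\tau,s)\rho(s)\,ds+b(\tau)\ge0$. By assumption, $t\mapsto\rho(t)^2-2\int_0^t\rho(\ell\rho+q)$ is nonincreasing. Hence $\rho^2$ has bounded variation, and Riemann--Stieltjes integration by parts gives
\[
(E\rho)^2(t)\le\theta(t):=u_0^2+2\int_0^t(Eq)(E\rho).
\]
Thus $\frac{d}{dt}\sqrt{\theta+\varepsilon}\le Eq$ a.e.\ for every $\varepsilon>0$, and so $(E\rho)(t)\le u_0+\int_0^tEq$. This reads $\rho\le V\rho+p$. Iterating, we get $\rho\le u$.
\end{proof}

We denote by $r[\ell,k]$ the solution of \eqref{eq:linear} with $b=0$ and $u_0=1$. It is strictly positive. If $\ell\ge0$, it is nondecreasing, and therefore
\begin{equation}\label{eq:rexp}
\max_I r[\ell,k]\le\exp\int_0^T\Big(\ell(t)+\int_0^tk(t,s)\,ds\Big)dt .
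\end{equation}

\section{Standing Assumptions and Their Consequences}

We study the following problem, which reduces to \eqref{eq:JT} when $G=\{0\}$:
\begin{equation}\label{eq:P}
\begin{cases}
\dot x(t)\in -A(t)x(t)+F(t,x(t))+G(t,x(t))+\displaystyle\int_0^t g(t,s,x(s))\,ds,\qquad t\in I,\\
x(0)=h(x).
\end{cases}
\end{equation}
Each $A(t)$ is maximal monotone, so $C(t):=\overline{D(A(t))}$ is nonempty, closed and convex. In the assumptions, exceptional null sets do not depend on the state variables. A mapping $\Phi(t,x)\subset\Hh$, defined for $x\in C(t)$, is called \emph{upper Carath\'eodory} if it has nonempty closed convex values and:
\begin{itemize}
\item $t\mapsto\Phi(t,u(t))$ is measurable for every measurable selection $u$ of $C$;
\item for a.e.\ $t$, the graph of $\Phi(t,\cdot)$ is sequentially norm$\times$weak closed;
\item for every $M>0$ there is $\mu_M\in L^1(I)$ with $\|\Phi(t,x)\|_{\max}\le\mu_M(t)$ for a.e.\ $t$ and all $x\in C(t)\cap M\B$.
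\end{itemize}

\begin{enumerate}
\item[$(\Hh_A)$] The function $t\mapsto d(x,C(t))$ is measurable for each $x\in\Hh$. For every $a\in[0,T)$, there is a dense set of pairs $(\xi,f)\in C(a)\times L^1([a,T];\Hh)$ for which the problem
\begin{equation}\label{eq:cauchy}
\dot x(t)\in-A(t)x(t)+f(t)\quad\text{a.e.\ on }[a,T],\qquad x(a)=\xi,
\end{equation}
has an absolutely continuous solution with $x(t)\in C(t)$ for all $t$.

\item[$(\Hh_F)$] $F$ is upper Carath\'eodory. There is $L_F\in L^1(I;\R)$ such that $F(t,\cdot)$ is OSL on $C(t)$ with constant $L_F(t)$ for a.e.\ $t$.

\item[$(\Hh_G)$] $G$ is upper Carath\'eodory. There are $L_G\in L^1(I;\R)$ and $l_G,m_G\in L^1(I;\R_+)$ such that, for a.e.\ $t$, the mapping $G(t,\cdot)$ is essentially OSL with constant $L_G(t)$ and
\[
\|G(t,x)\|_{\max}\le l_G(t)\|x\|+m_G(t)\qquad\forall x\in C(t).
\]

\item[$(\Hh_g)$] The function $(t,s)\mapsto g(t,s,u(s))$ is measurable for every measurable selection $u$ of $C$. There are $L_g,l_g,m_g\in L^1(\Delta;\R_+)$ such that, for a.e.\ $(t,s)\in\Delta$, the mapping $g(t,s,\cdot)$ is continuous on $C(s)$ and
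\[
\chi(g(t,s,E))\le L_g(t,s)\chi(E),\qquad \|g(t,s,x)\|\le l_g(t,s)\|x\|+m_g(t,s)
\]
for all bounded $E\subset C(s)$ and all $x\in C(s)$.
\end{enumerate}
These data determine two weights, one for noncompactness and one for growth:
\[
r:=r[L_F+L_G,\,L_g],\qquad \hat r:=r[L_F+l_G,\,l_g].
\]
\begin{enumerate}
\item[$(\Hh_h)$] The mapping $h\colon\mathcal C\to C(0)$ is continuous, bounded on bounded sets, and \emph{condensing}:
\[
\chi(h(\Omega))<\chi_r(\Omega)\quad\text{for every bounded }\Omega\subset\mathcal C\text{ with }\chi_r(\Omega)>0 .
\]
\end{enumerate}

\begin{example}\label{ex:h}
A mapping $h=h_1+h_2\colon\mathcal C\to C(0)$ satisfies $(\Hh_h)$ if $h_1$ is $q$-Lipschitz for $\|\cdot\|_r$ with $q<1$ and $h_2$ is completely continuous. The following values of $q$ can be used.
\begin{enumerate}
\item If $h_1$ is $L_h$-Lipschitz for the uniform norm, $q=L_h\max r$.
\item If $h_1(x)=\pm x(T)$, $q=r(T)$.
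\item If $h_1(x)=\frac1T\int_0^Tx$, $q=\frac1T\int_0^Tr$.
\item If $h_1(x)=\sum_i\alpha_ix(t_i)$, $q=\sum_i|\alpha_i|r(t_i)$.
\end{enumerate}
\end{example}

\paragraph{Consequences of $(\Hh_A)$:} By monotonicity, two solutions $x,z$ of the inclusion in \eqref{eq:cauchy}, with forcing terms $f_x,f_z$, satisfy for $a\le s\le t\le T$
\begin{align}
\|x(t)-z(t)\|^2&\le\|x(s)-z(s)\|^2+2\int_s^t\langle x-z,f_x-f_z\rangle,\label{eq:energy}\\
\|x(t)-z(t)\|&\le\|x(s)-z(s)\|+\int_s^t\|f_x-f_z\|.\label{eq:contr}
\end{align}
The solution operator therefore has a unique continuous extension
\[
S_a\colon C(a)\times L^1([a,T];\Hh)\to C([a,T];\Hh).
\]
As in \cite{Brezis}, $S_a(\xi,f)$ is called the \emph{weak solution} of \eqref{eq:cauchy}. By passage to the limit, weak solutions satisfy $x(t)\in C(t)$, \eqref{eq:energy} and \eqref{eq:contr}, and their restrictions to later intervals are weak solutions. By \eqref{eq:contr}, $x(t)$ depends on $f$ only through its restriction to $[a,t]$.

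\begin{remark}[The setting of \cite{JT}]\label{rem:JT}
Both classes of operators considered in \cite{JT} satisfy $(\Hh_A)$.
\begin{enumerate}
\item Suppose that $A(\cdot)$ is absolutely continuous for Vladimirov's pseudo-distance and that $d(0,A(t)x)\le c(t)(1+\|x\|)$ on $D(A(t))$. Then $C(\cdot)$ is Hausdorff continuous and \eqref{eq:cauchy} has an absolutely continuous solution for all data. See \cite{KMM} for constant $c$, and \cite[Corollary 1.1]{JT} for integrable $c$. In this case every weak solution is absolutely continuous and satisfies the inclusion a.e.
\item Suppose that $A(t)=A$ is any maximal monotone operator. Then \eqref{eq:cauchy} has a Lipschitz solution when $\xi\in D(A)$ and $f$ has bounded variation \cite[Chapter III]{Brezis}.
\end{enumerate}
The assumptions on $F$ in \cite{JT} imply $(\Hh_F)$; the measurability is \cite[Lemma 5]{JT}. A kernel that is $L_g(t,s)$-Lipschitz on $C(s)$ satisfies the estimate on $\chi$ in $(\Hh_g)$, since the centers of a cover can be projected onto $C(s)$. The measurability of $g(t,s,u(s))$ is implicit in \cite{JT}, and is automatic for Carath\'eodory kernels on $\Delta\times\Hh$.
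\end{remark}

\paragraph{Consequences of $(\Hh_F)$:} The following theorem is the main new ingredient. It assumes no continuity of $\Phi$, and the selection it provides need not be continuous. The proof is in the Appendix.

\begin{theorem}[Essentially OSL selection]\label{th:selection}
Let $K\subset\Hh$ be nonempty, bounded, closed and convex. Let $\Phi\colon K\rightrightarrows\Hh$ have nonempty closed convex values and bounded range. If $\Phi$ is OSL with constant $L\in\R$, then it has a selection $\varphi\colon K\to\Hh$ that is essentially OSL with the same constant $L$.
\end{theorem}

We need a version that is measurable in time.

\begin{corollary}\label{cor:meas}
Assume $(\Hh_F)$. Let $K(t)\subset C(t)$ be bounded, closed and convex, and let $u_i$, $i\in\mathbb N$, be measurable selections of $K$. Then there are measurable functions $v_i$ such that, for a.e.\ $t$, one has $v_i(t)\in F(t,u_i(t))$ for all $i$, and the set $\{(u_i(t),v_i(t)):i\in\mathbb N\}$ is essentially OSL with constant $L_F(t)$.
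\end{corollary}

\begin{proof}
Let $\pi_j$ be finite-rank orthogonal projections converging pointwise to the identity, and put $Q_j:=\mathrm{Id}-\pi_j$. We claim that a bounded set $\Gamma\subset\Hh\times\Hh$ is essentially OSL with constant $L$ if and only if
\begin{equation}\label{eq:borel}
\forall m\ge1\ \ \exists N\ge m\ \ \forall(u,v)\in\Gamma:\qquad\min_{m\le j\le N}\langle Q_ju,v-Lu\rangle\le\frac1m .
\end{equation}
When $x_n\wto x$, we have $\langle x_n-x,Lx_n\rangle=L\|x_n-x\|^2+o(1)$. Replacing $(u,v)$ by $(u,v-Lu)$, we may therefore suppose $L=0$. If $x_n\wto x$ and $p_n\wto p$, then for each fixed $j$,
\begin{equation}\label{eq:tail}
\langle Q_jx_n,p_n\rangle=\langle x_n-x,p_n\rangle+\langle Q_jx,p\rangle+o(1).
\end{equation}

Suppose that \eqref{eq:borel} fails for some $m$. For $n\ge m$, choose $(x_n,p_n)\in\Gamma$ with $\langle Q_jx_n,p_n\rangle>1/m$ for all $m\le j\le n$, and pass to a weakly convergent subsequence. Letting $n\to\infty$ and then $j\to\infty$ in \eqref{eq:tail} gives $\liminf_n\langle x_n-x,p_n\rangle\ge1/m$. Thus $\Gamma$ is not essentially OSL with constant $0$.

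Conversely, assume \eqref{eq:borel}, and let $(x_n,p_n)\in\Gamma$ with $x_n\wto x$. Pass to a subsequence along which $p_n\wto p$ and $\langle x_n-x,p_n\rangle$ tends to its upper limit $\alpha$. For each $m$, some $j_m\ge m$ satisfies $\langle Q_{j_m}x_n,p_n\rangle\le1/m$ for infinitely many $n$. By \eqref{eq:tail}, $\alpha\le1/m-\langle Q_{j_m}x,p\rangle$, which tends to $0$. The claim follows.

Now let $\Sigma$ be the set of $(t,(p_i)_i)\in I\times\Hh^{\mathbb N}$ such that $p_i\in F(t,u_i(t))$ for all $i$, and \eqref{eq:borel} holds with $\Gamma=\{(u_i(t),p_i):i\in\mathbb N\}$ and $L=L_F(t)$. Measurable closed-valued mappings have measurable graphs, and all quantifiers in \eqref{eq:borel} are now countable. Hence $\Sigma\in\mathcal T\otimes\mathcal B(\Hh^{\mathbb N})$. By Theorem \ref{th:selection}, applied to $F(t,\cdot)$ on $K(t)$, almost every section of $\Sigma$ is nonempty. The von Neumann--Aumann theorem gives the functions $v_i$.
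\end{proof}

\section{The Main Result}

Assumptions $(\Hh_A)$, $(\Hh_F)$, $(\Hh_G)$ and $(\Hh_g)$ are in force throughout this section.

\begin{definition}[Solution]
A \emph{trajectory} is a function $x\in\mathcal C$ with $x(t)\in C(t)$ for all $t$ and $x=S_0(x(0),f)$, where
\[
f(t)=v(t)+w(t)+\int_0^tg(t,s,x(s))\,ds
\]
for some integrable selections $v$ of $F(\cdot,x(\cdot))$ and $w$ of $G(\cdot,x(\cdot))$. A \emph{solution} of \eqref{eq:P} is a trajectory with $x(0)=h(x)$.
\end{definition}

\subsection{Approximate Trajectories with Memory}

Fix $\xi_*\in C(0)$ and $R>0$. Put $B:=C(0)\cap\B(\xi_*;R)$ and $y:=S_0(\xi_*,0)$. Let $\mu_0\in L^1(I)$ bound $\|F(t,y(t))\|_{\max}$. The OSL condition gives, for a.e.\ $t$,
\begin{equation}\label{eq:Fgrowth}
\langle u-y(t),v\rangle\le L_F(t)\|u-y(t)\|^2+\mu_0(t)\|u-y(t)\|\qquad\forall u\in C(t),\ \forall v\in F(t,u).
\end{equation}
Define
\begin{align*}
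b(t)&:=\mu_0(t)+l_G(t)\|y\|_\infty+m_G(t)+\int_0^t\big(l_g(t,s)\|y\|_\infty+m_g(t,s)\big)ds,\\
\beta(t)&:=b(t)+|L_F(t)|+l_G(t)+\int_0^tl_g(t,s)\,ds,\\
M&:=\sqrt{4+2R^2}\,e^{2\|\beta\|_1},\qquad K(t):=C(t)\cap\B(y(t);M).
\end{align*}
The function $\gamma:=(M+\|y\|_\infty)l_g+m_g\in L^1(\Delta)$ bounds $\|g(t,s,\cdot)\|$ on $K(s)$. Choose $\mu\in L^1(I)$ such that
\[
\|F(t,K(t))\|_{\max}+\|G(t,K(t))\|_{\max}+\int_0^t\gamma(t,s)\,ds\le\mu(t)\quad\text{a.e.}
\]

Let $(e_i)$ be a dense sequence in $\Hh$, and put $u_i(t):=P_{\B(y(t);M)}P_{C(t)}e_i$. These are measurable selections of $K$, because the radial projection toward $y(t)$ preserves the convex set $C(t)$. Both projections are nonexpansive and fix the points of $K(t)$, so
\begin{equation}\label{eq:near}
\|u_i(t)-x\|\le\|e_i-x\|\qquad\forall x\in K(t).
\end{equation}
Let $v_i$ be given by Corollary \ref{cor:meas}, and let $w_i$ be any measurable selection of $G(\cdot,u_i(\cdot))$.

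For $n\ge1$, let $\phi^n=(\phi^n_i)_i$ be a locally finite, locally Lipschitz partition of unity on $\Hh$ with $\phi^n_i=0$ outside $\B(e_i;1/n)$. For $x\in\mathcal C$, define
\[
N_n(x)(t):=\sum_i\phi_i^n(x(t))\big(v_i(t)+w_i(t)\big)+\int_0^t\sum_i\phi^n_i(x(s))\,g(t,s,u_i(s))\,ds .
\]
Then $\|N_n(x)(t)\|\le\mu(t)$ a.e. We call an index $i$ \emph{active at time $t$} if $\phi^n_i(x(t))>0$. If $x(t)\in K(t)$, then \eqref{eq:near} gives $\|u_i(t)-x(t)\|\le1/n$ for every active index.

\begin{lemma}[Approximate trajectories]\label{lem:approx}
For every $n$ and every $\xi\in B$, there is a unique $x=:X_n(\xi)\in\mathcal C$ with $x=S_0(\xi,N_n(x))$. The mapping $X_n\colon B\to\mathcal C$ is continuous. If $n\ge2\|\mu\|_1$, then $X_n(\xi)(t)\in K(t)$ for all $t\in I$.
\end{lemma}

\begin{proof}
The mapping $\phi^n\colon\Hh\to\ell^1$ is bounded and locally Lipschitz, and
\begin{equation}\label{eq:Nlip}
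\|N_n(x)(t)-N_n(z)(t)\|\le\mu(t)\max_{s\le t}\|\phi^n(x(s))-\phi^n(z(s))\|_{\ell^1}.
\end{equation}

\noindent$\circ$ \textit{Uniqueness and continuity:} Let $x$ be a solution on $[0,\tau]$. Its range is compact, so there is $\Lambda$ with $\|\phi^n(x(s))-\phi^n(p)\|_{\ell^1}\le\Lambda\|x(s)-p\|$ for all $s\le\tau$ and all $p\in\Hh$. By \eqref{eq:contr}, \eqref{eq:Nlip} and Gr\"onwall's inequality, any solution $z$ on $[0,\tau]$, with any initial value, satisfies
\[
\max_{[0,\tau]}\|x-z\|\le e^{\Lambda\|\mu\|_1}\|x(0)-z(0)\|.
\]

\noindent$\circ$ \textit{Existence:} Let $x$ be a solution on $[0,\tau]$, where $0\le\tau<T$. Choose $\varepsilon,\Lambda>0$ such that $\phi^n$ is $\Lambda$-Lipschitz on $\B(x(\tau);\varepsilon)$. Then choose $\tau'>\tau$ with
\[
\max_{[\tau,\tau']}\|S_\tau(x(\tau),0)-x(\tau)\|+\int_\tau^{\tau'}\mu\le\varepsilon,\qquad\Lambda\int_\tau^{\tau'}\mu<1 .
\]
Consider the continuous extensions $z$ of $x$ to $[0,\tau']$ with $z([\tau,\tau'])\subset\B(x(\tau);\varepsilon)$. By \eqref{eq:contr} and \eqref{eq:Nlip}, $z\mapsto S_0(\xi,N_n(z))$ is a contraction of this complete metric space into itself. Thus $x$ extends to a solution on $[0,\tau']$. A solution on a half-open interval $[0,\tau)$ has a forcing term $f$ bounded by $\mu$, so $S_0(\xi,f\mathbf 1_{[0,\tau)})$ extends it to $[0,\tau]$. The maximal solution is therefore defined on $I$.

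\noindent$\circ$ \textit{Uniform bound:} Let $n\ge2\|\mu\|_1$, $x=X_n(\xi)$ and $\delta(t):=1+\max_{[0,t]}\|x-y\|$. Let $[0,\tau]$ be the largest initial interval on which $\|x-y\|\le M$; note that $R<M$. For $s\le t\le\tau$, an index active at time $s$ satisfies $\|u_i(s)-y(s)\|\le\delta(t)$. Applying \eqref{eq:Fgrowth} at the points $u_i(t)$, and the growth bounds on $G$ and $g$, we get
\[
\langle x(t)-y(t),N_n(x)(t)\rangle\le\frac{\mu(t)}n+\beta(t)\delta(t)^2\quad\text{a.e.\ on }[0,\tau].
\]
By \eqref{eq:energy}, $\|x(t)-y(t)\|^2\le R^2+1+2\int_0^t\beta\delta^2$. Hence $\delta(t)^2\le4+2R^2+4\int_0^t\beta\delta^2$, and Gr\"onwall's inequality gives $\delta(\tau)\le M$. So $\|x-y\|\le M-1$ on $[0,\tau]$, which forces $\tau=T$.
\end{proof}

\subsection{Noncompactness of the Trajectories}

Estimates for the measure of noncompactness of a family of solutions are a classical tool; see, for instance, Bothe \cite{Bothe}. We need one that retains the inner product and does not assume equicontinuity.

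\begin{lemma}\label{lem:weak}
Let $x_n=S_0(\xi_n,f_n)$, where $\xi_n\in B$ and $\|f_n\|\le\mu$ a.e. After passing to a subsequence, the following hold.
\begin{enumerate}[(a)]
\item For every $t\in I$, the sequence $x_n(t)$ converges weakly to some $\bar x(t)\in C(t)$, and the limit $\rho(t):=\lim_n\|x_n(t)-\bar x(t)\|$ exists. Both $\bar x$ and $\rho$ are bounded and measurable.
\item For $0\le s\le t\le T$,
\[
\rho(t)^2\le\rho(s)^2+2\limsup_n\int_s^t\langle x_n-\bar x,f_n\rangle .
\]
\item $\chi_r(\{x_n\})\le\sup_{t\in I}\rho(t)/r(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:contr}, the $x_n$ are uniformly bounded, and the functions $t\mapsto\|x_n(t)-x_m(t)\|-2\int_0^t\mu$ are nonincreasing. Helly's selection theorem and a diagonal argument give a subsequence, which we relabel, such that $\lim_n\|x_n(t)-x_m(t)\|$ exists for all $m$ and $t$.

Fix $t$. By polarization, $\langle x_n(t)-x_1(t),x_m(t)-x_1(t)\rangle$ converges as $n\to\infty$ for every $m$. The bounded sequence $x_n(t)-x_1(t)$ lies in the closed span of the vectors $x_m(t)-x_1(t)$, so it converges weakly. The weak limit $\bar x(t)$ of $x_n(t)$ belongs to the closed convex set $C(t)$. The limit $\rho(t)$ exists because
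\[
\|x_n(t)-\bar x(t)\|^2=\|x_n(t)-x_1(t)\|^2-\|\bar x(t)-x_1(t)\|^2+o(1).
\]
Measurability follows from pointwise convergence and the separability of $\Hh$.

(b) For $a\in[0,T)$, let $z_a:=S_a(\bar x(a),0)$. By \eqref{eq:contr},
\begin{equation}\label{eq:za}
\|x_n(\tau)-z_a(\tau)\|\le\|x_n(a)-\bar x(a)\|+\int_a^\tau\mu\qquad\forall\tau\in[a,T].
\end{equation}
Letting $n\to\infty$ and using \eqref{eq:opial}, we obtain
\begin{equation}\label{eq:za2}
\rho(\tau)^2+\|\bar x(\tau)-z_a(\tau)\|^2\le\Big(\rho(a)+\int_a^\tau\mu\Big)^2 .
\end{equation}
In particular $\tau\mapsto\rho(\tau)-\int_0^\tau\mu$ is nonincreasing, so $\rho$ has at most countably many discontinuities.

Take a partition $s=t_0<\dots<t_N=t$, and put $z:=z_{t_j}$ on $[t_j,t_{j+1})$. By \eqref{eq:energy},
\[
\|x_n(t_{j+1})-z_{t_j}(t_{j+1})\|^2\le\|x_n(t_j)-\bar x(t_j)\|^2+2\int_{t_j}^{t_{j+1}}\langle x_n-z,f_n\rangle .
\]
By \eqref{eq:opial}, the limit of the left-hand side is at least $\rho(t_{j+1})^2$. Summing over $j$ and letting $n\to\infty$ gives
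\[
\rho(t)^2\le\rho(s)^2+2\limsup_n\int_s^t\langle x_n-\bar x,f_n\rangle+2\int_s^t\|\bar x-z\|\,\mu .
\]
Let the mesh tend to zero. By \eqref{eq:za2}, $\|\bar x-z\|$ stays bounded and tends to $0$ at every continuity point of $\rho$ in $[s,t)$. The last integral tends to $0$ by dominated convergence.

(c) Let $\alpha:=\sup\rho/r$ and $\varepsilon>0$. Let $(\psi_j)$ be the hat functions of a partition of $I$, and let $a_j$ be the left endpoint of the support of $\psi_j$. If the partition is fine enough, then $\int_{a_j}^\tau\mu\le\varepsilon$ and $\alpha|r(a_j)-r(\tau)|\le\varepsilon$ for all $\tau$ in that support. The function $z:=\sum_j\psi_jz_{a_j}$ belongs to $\mathcal C$. For large $n$, we have $\|x_n(a_j)-\bar x(a_j)\|\le\alpha r(a_j)+\varepsilon$ for all $j$. Then \eqref{eq:za} gives
\[
\|x_n(\tau)-z(\tau)\|\le\alpha r(\tau)+3\varepsilon\qquad\forall\tau\in I .
\]
Hence $\chi_r(\{x_n\})\le\alpha+3\varepsilon/\min r$.
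\end{proof}

\subsection{Existence of Solutions under a Condensing Nonlocal Condition}

\begin{theorem}[Existence for the nonlocal problem]\label{th:main}
Assume $(\Hh_A)$, $(\Hh_F)$, $(\Hh_G)$, $(\Hh_g)$ and $(\Hh_h)$. For every $\xi_*\in C(0)$ and $R>0$, at least one of the following holds:
\begin{enumerate}[(i)]
\item problem \eqref{eq:P} has a solution with $\|x(0)-\xi_*\|\le R$;
\item there are $\lambda\in(0,1)$ and a trajectory $x$ with $x(0)=\lambda h(x)+(1-\lambda)\xi_*$ and $\|x(0)-\xi_*\|=R$.
\end{enumerate}
In particular, \eqref{eq:P} has a solution if there are $q\in[0,1)$ and $c\ge0$ such that
\begin{equation}\label{eq:hgrowth}
\|h(x)\|\le q\|x\|_{\hat r}+c\qquad\forall x\in\mathcal C .
\end{equation}
\end{theorem}

We record two consequences before giving the proof.

\begin{corollary}[Lipschitz kernels]\label{cor:lip}
Let $G=\{0\}$. Assume $(\Hh_A)$, $(\Hh_F)$ and $(\Hh_g)$, with $g(t,s,\cdot)$ being $L_g(t,s)$-Lipschitz on $C(s)$, and put $r=r[L_F,L_g]$. Let $h=h_1+h_2\colon\mathcal C\to C(0)$, where $h_1$ is $q_1$-Lipschitz for $\|\cdot\|_r$, $h_2$ is completely continuous, and
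\[
q_1+\limsup_{\|x\|_r\to\infty}\frac{\|h_2(x)\|}{\|x\|_r}<1 .
\]
Then \eqref{eq:JT} has a solution. This holds in particular if $h$ is $L_h$-Lipschitz for the uniform norm and $L_h\max r<1$.
\end{corollary}

\begin{proof}
We have $\|g(t,s,x)\|\le L_g(t,s)\|x\|+L_g(t,s)\|y\|_\infty+\|g(t,s,y(s))\|$. So we may take $l_g=L_g$ and $L_G=l_G=0$, which gives $\hat r=r$. Assumption $(\Hh_h)$ holds by Example \ref{ex:h}. Condition \eqref{eq:hgrowth} follows from the hypothesis, since $h_2$ is bounded on bounded sets.
\end{proof}

By \eqref{eq:rexp} and Remark \ref{rem:JT}, the last assertion already contains the existence statements of \cite[Theorems 4 and 5]{JT}, with or without the factor $2$ in \eqref{eq:JTcond}. In the setting of \cite[Theorem 4]{JT}, the solution is absolutely continuous.

\begin{corollary}[Periodic Volterra sweeping process]\label{cor:sweep}
Let the sets $C(t)$ be nonempty, closed, convex and absolutely continuous in $t$ for the Hausdorff distance. Suppose that $C(0)$ is bounded and $C(T)\subset C(0)$. Let $A(t)=N_{C(t)}$, and assume $(\Hh_F)$, $(\Hh_G)$, $(\Hh_g)$ and $r(T)<1$. Then the inclusion in \eqref{eq:P} has an absolutely continuous solution with $x(0)=x(T)$.

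If $G(t,\cdot)$ and $g(t,s,\cdot)$ map bounded sets to relatively compact sets, it is enough that $\int_0^TL_F<0$, regardless of the size of $G$ and $g$.
\end{corollary}

\begin{proof}
This is a case of Remark \ref{rem:JT}.1. The mapping $h(x):=P_{C(0)}x(T)$ is bounded and $r(T)$-Lipschitz for $\|\cdot\|_r$, and it equals $x(T)$ on trajectories. Apply Theorem \ref{th:main}. For the last assertion, take $L_G=0$ and $L_g=0$, so that $r(T)=\exp\int_0^TL_F$.
\end{proof}

\subsection{Proof of the Existence Theorem}

The proof uses two lemmas. In both, $\xi_n\in B$ and $x_n:=X_n(\xi_n)$, with $n\ge2\|\mu\|_1$. We write
\[
f_n(t):=N_n(x_n)(t)=f^F_n(t)+f_n^G(t)+\int_0^tg_n(t,s)\,ds ,
\]
where $f^F_n(t)$, $f^G_n(t)$ and $g_n(t,s)$ are the convex combinations of the $v_i(t)$, $w_i(t)$ and $g(t,s,u_i(s))$ that appear in the definition of $N_n$.

\begin{lemma}[Propagation of noncompactness]\label{lem:prop}
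Along a subsequence, $\chi_r(\{x_n\})\le\chi(\{\xi_n\})$.
\end{lemma}

\begin{proof}
Take the subsequence given by Lemma \ref{lem:weak}. If, for each $n$, the index $i_n$ is active for $x_n$ at time $s$, then $\|u_{i_n}(s)-x_n(s)\|\le1/n$. Hence
\begin{equation}\label{eq:active}
u_{i_n}(s)\wto\bar x(s),\qquad\|u_{i_n}(s)-\bar x(s)\|\to\rho(s).
\end{equation}

Fix $t$ outside a null set. Among the finitely many indices active for $x_n$ at time $t$, let $i_n$ maximize $\langle x_n(t)-\bar x(t),v_i(t)\rangle$. By \eqref{eq:active} and Corollary \ref{cor:meas},
\[
\limsup_n\,\langle x_n(t)-\bar x(t),f_n^F(t)\rangle\le\limsup_n\,\langle u_{i_n}(t)-\bar x(t),v_{i_n}(t)\rangle\le L_F(t)\rho(t)^2 .
\]
The same argument, with $(\Hh_G)$, gives
\[
\limsup_n\,\langle x_n(t)-\bar x(t),f_n^G(t)\rangle\le L_G(t)\rho(t)^2 .
\]
For a.e.\ $s\le t$, let $i_n$ now maximize $\langle x_n(t)-\bar x(t),g(t,s,u_i(s))\rangle$ among the indices active at time $s$. By \eqref{eq:chi}, $(\Hh_g)$ and \eqref{eq:active},
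\[
\limsup_n\,\langle x_n(t)-\bar x(t),g_n(t,s)\rangle\le\rho(t)\,\chi\big(\{g(t,s,u_{i_n}(s))\}\big)\le\rho(t)L_g(t,s)\rho(s).
\]
These inner products are bounded by $2M\mu(t)$ or $2M\gamma(t,s)$. Fatou's lemma and Lemma \ref{lem:weak}(b) therefore give, for all $a\le t$,
\[
\rho(t)^2\le\rho(a)^2+2\int_a^t\rho(\tau)\Big((L_F+L_G)(\tau)\rho(\tau)+\int_0^\tau L_g(\tau,s)\rho(s)\,ds\Big)d\tau .
\]
By Lemma \ref{lem:comparison}, $\rho\le\rho(0)r$. Lemma \ref{lem:weak}(c) and \eqref{eq:chi} now yield $\chi_r(\{x_n\})\le\rho(0)=\chi(\{\xi_n\})$.
\end{proof}

\begin{lemma}[Passage to the limit]\label{lem:limit}
If a subsequence of $(x_n)$ converges uniformly to $x$, then $x$ is a trajectory.
\end{lemma}

\begin{proof}
For every index active at time $s$, the point $u_i(s)$ lies within $1/n+\|x_n-x\|_\infty$ of $x(s)\in K(s)$. By continuity and dominated convergence, $g_n(t,s)\to g(t,s,x(s))$ in $L^1(\Delta;\Hh)$.

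By the Dunford--Pettis theorem, we may assume that $f^F_n\wto v$ and $f^G_n\wto w$ in $L^1(I;\Hh)$. For a.e.\ $t$, the mapping $F(t,\cdot)$ is bounded on $K(t)$ and has a sequentially norm$\times$weak closed graph. Therefore
\[
\limsup_n\,\langle p,f^F_n(t)\rangle\le\sigma_{F(t,x(t))}(p)\qquad\forall p\in\Hh .
\]
By Mazur's lemma, some convex combinations of the tails of $(f^F_n)$ converge to $v$ a.e. So, for a.e.\ $t$, we have $\langle p,v(t)\rangle\le\sigma_{F(t,x(t))}(p)$ for all $p$, that is, $v(t)\in F(t,x(t))$. Likewise $w(t)\in G(t,x(t))$ a.e.

Thus $f_n\wto f$ in $L^1(I;\Hh)$, where $f(t):=v(t)+w(t)+\int_0^tg(t,s,x(s))\,ds$. Let $z:=S_0(x(0),f)$. By \eqref{eq:energy},
\[
\|x_n(t)-z(t)\|^2\le\|\xi_n-x(0)\|^2+2\int_0^t\langle x_n-z,f_n-f\rangle .
\]
The right-hand side tends to $0$, since $x_n-z$ converges uniformly and $f_n-f\wto0$. Hence $x=z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
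$\circ$ \textit{Finite-dimensional fixed points:} The mapping $\tilde h:=P_{\B(\xi_*;R)}\circ h$ takes values in $B$. Let $B_n$ be the convex hull of the first $n$ terms of a dense sequence in $B$. Then $P_{B_n}\eta\to\eta$ for every $\eta\in B$. By Lemma \ref{lem:approx} and Brouwer's theorem, there is $\xi_n\in B_n$ such that
\begin{equation}\label{eq:fix}
\xi_n=P_{B_n}\tilde h(x_n),\qquad x_n:=X_n(\xi_n).
\end{equation}

\noindent$\circ$ \textit{Compactness:} Pass to the subsequence of Lemma \ref{lem:prop}, and let $\Omega:=\{x_n\}$, a bounded set. Suppose that finitely many balls $\B(\eta_j;\varepsilon)$ cover $\tilde h(\Omega)$. After projecting the centers onto $B$, we may assume $\eta_j\in B$. If $\tilde h(x_n)\in\B(\eta_j;\varepsilon)$, then
\[
\|\xi_n-\eta_j\|\le\varepsilon+\|P_{B_n}\eta_j-\eta_j\|=\varepsilon+o(1).
\]
Hence $\chi(\{\xi_n\})\le\chi(\tilde h(\Omega))$. Since projections are nonexpansive, we get
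\[
\chi_r(\Omega)\le\chi(\{\xi_n\})\le\chi(\tilde h(\Omega))\le\chi(h(\Omega)).
\]
By $(\Hh_h)$, this forces $\chi_r(\Omega)=0$. A further subsequence therefore converges uniformly to some $x$, which is a trajectory by Lemma \ref{lem:limit}. Passing to the limit in \eqref{eq:fix} gives $x(0)=\tilde h(x)$. If $\|h(x)-\xi_*\|\le R$, then (i) holds. Otherwise (ii) holds with $\lambda=R/\|h(x)-\xi_*\|$.

\noindent$\circ$ \textit{A priori bound:} Assume \eqref{eq:hgrowth}. Let $x$ be any trajectory, with forcing term $f$, and put $d:=\|x-y\|$. By \eqref{eq:Fgrowth} and the growth bounds on $G$ and $g$,
\[
\langle x(t)-y(t),f(t)\rangle\le d(t)\Big((L_F+l_G)(t)d(t)+\int_0^tl_g(t,s)d(s)\,ds+b(t)\Big)\quad\text{a.e.}
\]
By \eqref{eq:energy}, Lemma \ref{lem:comparison} and the linearity of \eqref{eq:linear}, we have $d\le d(0)\hat r+u_b$, where the continuous function $u_b$ depends neither on $x$ nor on $R$. So $\|x\|_{\hat r}\le\|x(0)-\xi_*\|+c'$ for a constant $c'$ with the same property. In case (ii), this gives
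\[
R\le\|h(x)-\xi_*\|\le q(R+c')+c+\|\xi_*\|,
\]
which is impossible for large $R$. For such $R$, (i) holds.
\end{proof}

\begin{remark}[Local moduli]
Suppose that $F$ has linear growth. Then \eqref{eq:Fgrowth} holds with coefficients that come from the growth bound, so $M$ can be chosen without using $L_F$, $L_G$ or $L_g$. After that choice, the proof of the alternative uses these moduli only on the sets $K(t)$. Hence, for completely continuous $h$, the alternative remains true when the three moduli depend on the ball in which the state lies, as in \cite{JNV1,JNV2}.
\end{remark}

\section{Examples and Remarks}

\paragraph{Optimality of the Thresholds:} Neither of the two strict inequalities imposed on $h$ can be relaxed, for any choice of the moduli $L_F$ and $L_g$.

\begin{example}\label{ex:sharp}
Let $\ell\in L^1(I;\R)$ and $k\in L^1(\Delta;\R_+)$ be arbitrary. Take
\[
A=0,\qquad F(t,x)=\{\ell(t)x\},\qquad G=\{0\},\qquad g(t,s,x)=k(t,s)x .
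\]
Then $r=\hat r=r[\ell,k]$, and the trajectories are the functions $x(t)=r(t)\xi$ with $\xi\in\Hh$.
\begin{enumerate}
\item Let $\Hh=\R$, let $t_*$ maximize $r$, and put $h(x):=1+x(t_*)/r(t_*)$. This mapping is completely continuous, satisfies \eqref{eq:hgrowth} with $q=1$, and is Lipschitz with $L_h\max r=1$. The nonlocal condition reads $\xi=1+\xi$, so there is no solution.

\item Let $\Hh=\ell^2$, and let $\kappa(\xi):=(1-\|\xi\|,\xi_1,\xi_2,\dots)$, a classical example of Kakutani type. It maps $\B$ into itself. It has no fixed point, since such a point would have all its coordinates equal, while $\kappa(0)\ne0$. Put
\[
h(x):=\kappa\big(P_\B(x(T)/r(T))\big).
\]
Then $h$ is bounded and Lipschitz. As $\kappa$ is the sum of an isometry and a completely continuous mapping, $\chi(h(\Omega))\le\chi_r(\Omega)$ for all bounded $\Omega$. The nonlocal condition $\xi=\kappa(P_\B\xi)$ has no solution.
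\end{enumerate}
\end{example}

\begin{remark}[The gain for Lipschitz data]
If $L_F=0$ and $L_g\equiv k>0$, then $r(t)=\cosh(\sqrt k\,t)$. Corollary \ref{cor:lip} requires $L_h<1/\cosh(\sqrt k\,T)$. Condition \eqref{eq:JTcond} requires $L_h<e^{-kT^2}$, or $L_h<e^{-kT^2/2}$ without the factor $2$. The admissible constant thus decays only exponentially in $T$.
\end{remark}

\paragraph{A Transport Inclusion with Memory:} In the next example the semigroup is neither compact nor equicontinuous, the values of $F$ may be noncompact, and $h$ is not Lipschitz.

\begin{example}
Let $\Hh=L^2(\R)$ and $Au=u'$, with $D(A)=H^1(\R)$. Let $\Phi\colon\Hh\rightrightarrows\Hh$ have nonempty bounded closed convex values and be $L$-Lipschitz for the Hausdorff distance. For $a,\alpha\in\R$, $k\ge0$ and $\zeta\in\Hh\setminus\{0\}$, put
\[
F(t,u):=-au-\frac{u}{\sqrt{\|u\|}}+\Phi(u),\qquad g(t,s,u):=k\sin\circ\,u,\qquad
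h(x):=\alpha x(T)+\Big(\max_{t\in I}\|x(t)\|\Big)^{1/2}\zeta ,
\]
where the quotient is $0$ at $u=0$. As noted in \cite{JT}, this quotient is the gradient of the convex function $\frac23\|u\|^{3/2}$. Hence $(\Hh_F)$ holds with $L_F=L-a$, and $r$ solves
\[
\ddot r=(L-a)\dot r+kr,\qquad r(0)=1,\qquad\dot r(0)=L-a .
\]
By Corollary \ref{cor:lip}, problem \eqref{eq:JT} has a solution for every $\zeta$ as soon as $|\alpha|\,r(T)<1$.
\end{example}

\section{Conclusions}

In a Hilbert space, the OSL condition controls the growth of noncompactness along suitably chosen velocities, with the same modulus with which it controls distances. This allows OSL terms, terms of compactness type and condensing nonlocal conditions to be treated in a single existence theorem. Its thresholds are given by scalar linear Volterra equations and cannot be improved.

The proof uses the Hilbert structure through \eqref{eq:opial}, the convexity of the sets $C(t)$, and the fact that the OSL constant can be removed by subtracting a linear term. We therefore make no claim for Banach spaces or one-sided Perron moduli, as in \cite{BCDJL,BCDL}, or for prox-regular moving sets, as in \cite{JNV1,JNV2}.

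\appendix
\section{Appendix: Proof of Theorem \ref{th:selection}}

We attach to each $x\in K$ a sequence of centers $c_j(x)$ converging weakly to $x$, with only finitely many possible centers at each level $j$. We then find a single $\varphi(x)\in\Phi(x)$ whose inner products with all the vectors $x-c_j(x)$ are almost nonpositive.

\begin{proof}[Proof of Theorem \ref{th:selection}]
$\circ$ \textit{Step 1 - Reductions:} The mapping $x\mapsto\Phi(x)-Lx$ is OSL with constant $0$, and $\langle x_n-x,Lx_n\rangle=L\|x_n-x\|^2+o(1)$ when $x_n\wto x$. So we may assume $L=0$. After rescaling, we may also assume $\operatorname{diam}K\le1$ and $\Phi(K)\subset\B$. Put
\[
m(x,p):=\min_{v\in\Phi(x)}\langle p,v\rangle=-\sigma_{\Phi(x)}(-p).
\]
The function $m(x,\cdot)$ is positively homogeneous and $1$-Lipschitz. The OSL condition, with $x$ and $y$ interchanged, reads
\begin{equation}\label{eq:m}
m(x,x-y)\le m(y,x-y)\qquad\forall x,y\in K .
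\end{equation}
Let $y',c\in K$, $\lambda\in[0,1]$ and $y=(1-\lambda)y'+\lambda c$. Then $y-y'=\lambda(c-y')$, so \eqref{eq:m} gives $m(y,c-y')\le m(y',c-y')$; this is trivial if $\lambda=0$. Since $c-y=(1-\lambda)(c-y')$, it follows that
\begin{equation}\label{eq:segment}
m(y,c-y)\le(1-\lambda)\,m(y',c-y').
\end{equation}
For $y,c\in K$, fix $v(y,c)\in\Phi(y)$ with $\langle c-y,v(y,c)\rangle=m(y,c-y)$. Let $d_w$ be a metric for the weak topology of the weakly compact set $K$.

\medskip
\noindent$\circ$ \textit{Step 2 - A finitely branching tree:} Given $c_0,\dots,c_j\in K$, define finite subsets of $K$ by $Y_0:=\{c_0\}$ and
\[
Y_i:=\big\{(1-\lambda)y+\lambda c_i:\ y\in Y_{i-1},\ \lambda\in2^{-i}\mathbb Z\cap[0,1]\big\},\qquad1\le i\le j .
\]
Put
\[
U(c_0,\dots,c_j):=\big\{z\in K:\ d_w(z,c_j)\le2^{-j}\ \text{ and }\ \langle z-c_j,v(y,c_j)\rangle\le2^{-j}\ \ \forall y\in Y_j\big\}.
\]
This is a compact neighborhood of $c_j$ in $(K,d_w)$.

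Cover $K$ by finitely many sets $U(c_0)$, and call the chosen points $c_0$ the nodes of level $0$. Given a node $(c_0,\dots,c_j)$, cover $U(c_0,\dots,c_j)$ by finitely many sets $U(c_0,\dots,c_j,c)$ with $c\in U(c_0,\dots,c_j)$. The chosen tuples are the successors of the node. Each level of this tree is finite.

For each $x\in K$, choose a branch $(c_j)_{j\ge0}=(c_j(x))_{j\ge0}$ such that, with $U_j:=U(c_0,\dots,c_j)$,
\begin{equation}\label{eq:branch}
x\in U_j\quad\text{and}\quad c_{j+1}\in U_j\qquad\forall j\ge0 .
\end{equation}
Each function $x\mapsto c_j(x)$ takes finitely many values.

\medskip
\noindent$\circ$ \textit{Step 3 - An estimate at convex combinations of the centers:} Fix $x$ and its branch. For a probability vector $\omega=(\omega_0,\dots,\omega_j)$, put
\[
c_\omega:=\sum_{i=0}^j\omega_ic_i,\qquad
\varepsilon_j(\omega):=\sum_{i=0}^j\omega_i\sum_{l=i}^j2^{-l}\ \le\ \sum_{i=0}^j\omega_i2^{1-i}.
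\]
We claim that there is $y\in Y_j$ such that
\begin{equation}\label{eq:claim}
\|y-c_\omega\|\le\varepsilon_j(\omega)\qquad\text{and}\qquad m(y,z-y)\le\varepsilon_j(\omega)\quad\forall z\in U_j .
\end{equation}
For $j=0$, take $y=c_0$. Then $m(c_0,z-c_0)\le\langle z-c_0,v(c_0,c_0)\rangle\le1=\varepsilon_0(\omega)$ for $z\in U_0$.

Let $j\ge1$. Write $\omega=((1-\omega_j)\omega',\omega_j)$, where $\omega'$ is a probability vector, arbitrary if $\omega_j=1$. Then
\[
c_\omega=(1-\omega_j)c_{\omega'}+\omega_jc_j,\qquad
\varepsilon_j(\omega)=(1-\omega_j)\varepsilon_{j-1}(\omega')+2^{-j}.
\]
Let $y'\in Y_{j-1}$ be given by the induction hypothesis for $\omega'$. Choose $\lambda\in2^{-j}\mathbb Z\cap[0,1]$ with $\omega_j\le\lambda\le\omega_j+2^{-j}$, and put $y:=(1-\lambda)y'+\lambda c_j\in Y_j$. Then
\[
\|y-c_\omega\|\le(1-\omega_j)\|y'-c_{\omega'}\|+(\lambda-\omega_j)\|c_j-y'\|\le\varepsilon_j(\omega).
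\]
Since $c_j\in U_{j-1}$, the induction hypothesis and \eqref{eq:segment} give
\[
m(y,c_j-y)\le(1-\lambda)\,\varepsilon_{j-1}(\omega')\le(1-\omega_j)\,\varepsilon_{j-1}(\omega').
\]
Hence, for $z\in U_j$,
\[
m(y,z-y)\le\langle z-y,v(y,c_j)\rangle=m(y,c_j-y)+\langle z-c_j,v(y,c_j)\rangle\le\varepsilon_j(\omega).
\]
This proves \eqref{eq:claim}. By \eqref{eq:branch}, we may take $z=x$. Using \eqref{eq:m} once more, we obtain
\begin{equation}\label{eq:key}
m(x,x-c_\omega)\le m(x,x-y)+\|y-c_\omega\|\le m(y,x-y)+\varepsilon_j(\omega)\le\sum_{i=0}^j\omega_i2^{2-i}.
\end{equation}

\medskip
\noindent$\circ$ \textit{Step 4 - Definition of the selection:} For each $j$, the set
\[
\big\{(\langle x-c_i,v\rangle-2^{2-i})_{0\le i\le j}:\ v\in\Phi(x)\big\}\subset\R^{j+1}
\]
is compact and convex. If it did not meet $(-\infty,0]^{j+1}$, strict separation would give a probability vector $\omega$ with $m(x,x-c_\omega)>\sum_i\omega_i2^{2-i}$, contradicting \eqref{eq:key}. Since $\Phi(x)$ is weakly compact, there is therefore $\varphi(x)\in\Phi(x)$ such that
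\begin{equation}\label{eq:phi}
\langle x-c_j(x),\varphi(x)\rangle\le2^{2-j}\qquad\forall j\ge0 .
\end{equation}

\medskip
\noindent$\circ$ \textit{Step 5 - Conclusion:} Let $x_n\in K$ and $x_n\wto x$. Pass to a subsequence along which $\langle x_n-x,\varphi(x_n)\rangle$ tends to its upper limit $\alpha$ and $\varphi(x_n)\wto p$. Each $c_j(\cdot)$ has finite range. By a diagonal argument, we may assume that for every $j$ there is $\bar c_j$ with $c_j(x_n)=\bar c_j$ for all large $n$. By \eqref{eq:branch}, $d_w(x_n,\bar c_j)\le2^{-j}$ for such $n$. Hence $d_w(x,\bar c_j)\le2^{-j}$, and so $\bar c_j\wto x$. Finally, \eqref{eq:phi} gives
\[
\alpha=\lim_n\big(\langle x_n-\bar c_j,\varphi(x_n)\rangle+\langle\bar c_j-x,\varphi(x_n)\rangle\big)\le2^{2-j}+\langle\bar c_j-x,p\rangle .
\]
Letting $j\to\infty$, we conclude that $\alpha\le0$.
\end{proof}

\end{document}
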